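# A necessary and sufficient condition for constant nonlinear inertia in a double inertial subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ofem et al. proved that a double inertial viscosity method converges strongly to a common solution of two problems in a real Hilbert space. The first is a variational inequality with a Lipschitz, pseudo-monotone, sequentially weakly continuous operator. The second is a fixed point problem for a quasi-nonexpansive mapping with the demiclosedness property. Their inertial step is built from a nonexpansive mapping $K$, and a safeguard forces it to be negligible beside the viscosity parameter $\alpha_m$. We determine when the safeguard can be replaced by a constant factor $\phi\in(0,1)$. Fix the two relaxation parameters and let the dimension be at least two. Then the method converges for all such problems and all permitted values of its other parameters if and only if $K$ is a gradient and $\phi\,\ell(K)\le\phi^*$. Here $\ell(K)$ is the one-sided Lipschitz constant of $K$, and $\phi^*$ is explicit. For arbitrary nonexpansive $K$, we allow factors of order $\sqrt{\alpha_m}$ under a bound involving the curl of $K$, and we show that this order cannot be improved in general. The theorem of Ofem et al. is a special case of our convergence theorem.

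**Keywords:** variational inequality problem; fixed point; nonlinear inertia; gradient mapping; strong convergence; subgradient extragradient method

**Mathematics Subject Classification:** 47H09, 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $M\subset H$ is nonempty, closed and convex. For $G:H\to H$, the variational inequality problem (VIP) asks for $u^\star\in M$ with
$$\langle Gu^\star,u-u^\star\rangle\ge0\qquad\forall u\in M.$$
Its solution set is written $VI(M,G)$. Given also $S:H\to H$ with fixed point set $F(S)$, we seek a point of $\Omega=F(S)\cap VI(M,G)$.

Korpelevich's extragradient method [8] projects twice onto $M$ in each iteration. One projection suffices in He's projection and contraction method [7] and in the subgradient extragradient method of Censor et al. [3]. Dong et al. [6] combined these two. Strong convergence is commonly obtained by adding Moudafi's viscosity term [15].

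Ofem et al. [17] joined these ingredients with the two inertial steps
$$s_m=u_m+\phi_m(Ku_m-Ku_{m-1}),\qquad r_m=u_m+\theta_m(Ju_m-Ju_{m-1}),\tag{1.1}$$
where $K$ and $J$ are arbitrary nonexpansive mappings. Their main result [17, Theorem 3.1] gives strong convergence under the safeguard
$$\phi_m\|u_m-u_{m-1}\|=o(\alpha_m),\qquad \theta_m\|u_m-u_{m-1}\|=o(\alpha_m),\tag{1.2}$$
where $\alpha_m\to0$ is the viscosity parameter. Under (1.2) the inertial terms act as small errors, and the structure of $K$ plays no part.

Much more is known when $K=I$. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing factors bounded by a number below $1/3$. Relaxed and quasi-nonexpansive versions appear in [2, 5, 13]. For constant inertia $\phi$ and relaxation $\lambda$, the condition of Maulén et al. [13, (18)] reads
$$\Upsilon(\phi):=\frac{\phi(1+\phi)}{(1-\phi)^2}<\frac{1-\lambda}{\lambda}.\tag{1.3}$$
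Strongly convergent inertial methods for monotone problems are given in [20, 21]. The recent papers [18, 22] go in another direction and weaken the assumptions on $G$.

Nonlinear momentum terms occur in the work of Malitsky and Tam [12], Morin et al. [14] and Wang et al. [26]. There the mapping in the momentum term is tied to the operator of the problem or to the kernel of the resolvent. In (1.1) it is unrelated to both. This leads to the following question:

*For which nonexpansive mappings $K$ and which constants $\phi$ does the method of [17] converge with $\phi_m\equiv\phi$ and no safeguard?*

We answer it for $\phi\in(0,1)$, keeping the assumptions of [17] on the problem. The contributions are as follows.

- Theorem 3.1 proves strong convergence under one inequality involving the curl and the one-sided Lipschitz constant of $K$. It contains [17, Theorems 3.1–3.3]. For every nonexpansive $K$ and $J$, it allows $\phi_m$ and $\theta_m$ to be small multiples of $\sqrt{\alpha_m}$ and $1/\sqrt{\alpha_m}$, respectively.
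- Theorem 3.2 treats $\dim H\ge2$ with the relaxation parameters fixed. A constant $\phi$ works for all problems and all other parameters exactly when $K$ is a gradient and $\phi\,\ell(K)\le\phi^*$. The endpoint is included.
- If $K$ is not a gradient, every constant $\phi\in(0,1)$, however small, fails on some linear monotone VIP (Example 4.1).
- For vanishing inertia, the orders $\sqrt{\alpha_m}$ and $1/\sqrt{\alpha_m}$ cannot be improved in general. When $M=H$ we also find the best constant (Remark 3.2 and Example 4.3).

The function $\Upsilon$ is the known one from (1.3). To our knowledge, the treatment of nonlinear $K$ and the characterization are new.

Section 2 collects the tools, and Section 3 contains the algorithm and the theorems. Section 4 gives the examples that prove necessity. Section 5 discusses applications, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto a nonempty closed convex set $C$. Recall that $v=P_Cu$ if and only if $v\in C$ and $\langle u-v,w-v\rangle\le0$ for all $w\in C$. A mapping $T:H\to H$ is called:

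- *pseudo-monotone* if $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$;
- *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tu-p\|\le\|u-p\|$ for all $u\in H$ and $p\in F(T)$;
- a *gradient* if $T=\nabla\Psi$ for some Fréchet differentiable $\Psi:H\to\mathbb R$, not necessarily convex.

The mapping $I-T$ is *demiclosed at zero* if $u_m\rightharpoonup u$ and $u_m-Tu_m\to0$ imply $Tu=u$.

The fixed point set of a quasi-nonexpansive mapping is closed and convex. If $G$ is continuous and pseudo-monotone, Minty's lemma gives
$$VI(M,G)=\{p\in M:\langle Gu,u-p\rangle\ge0\ \ \forall u\in M\},\tag{2.1}$$
so this set is closed and convex too.

**Lemma 2.1.** [27] *Let $a_m\ge0$ and $a_{m+1}\le(1-\nu_m)a_m+\nu_mb_m$, where $\nu_m\in(0,1)$, $\sum\nu_m=\infty$ and $\limsup b_m\le0$. Then $a_m\to0$.*

**Lemma 2.2.** (Kirszbraun–Valentine [24]) *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

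For a nonexpansive $K:H\to H$, put
$$\ell(K)=\sup_{x\ne y}\frac{\langle Kx-Ky,x-y\rangle}{\|x-y\|^2}\in[-1,1],\qquad \mathcal I(x,y)=\int_0^1\langle K(x+t(y-x)),y-x\rangle\,dt.$$
The circulation of $K$ around a triangle is $\mathcal C(x,y,z)=\mathcal I(x,y)+\mathcal I(y,z)+\mathcal I(z,x)$. We define the *curl* $\omega(K)$ as the least $\omega\ge0$ such that
$$|\mathcal C(x,y,z)|\le\omega\|y-x\|\|z-x\|\qquad\forall x,y,z\in H.$$
We also set
$$D(x,y)=\mathcal I(y,x)-\langle Ky,x-y\rangle=\int_0^1\langle K(y+t(x-y))-Ky,x-y\rangle\,dt.\tag{2.2}$$
If $K=\nabla\Psi$, then $D$ is the Bregman difference of $\Psi$, and (2.3) below is the three-point identity of Chen and Teboulle [4].

**Lemma 2.3.** *Let $K$ be nonexpansive.*

*(a) We have $\omega(K)\le1$, and $\omega(K)=0$ if and only if $K$ is a gradient. If $K$ is linear, then $\omega(K)=\frac12\|K-K^*\|$.*

*(b) For all $x,y,z\in H$ we have $|D(x,y)|\le\frac12\|x-y\|^2$ and*
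$$\langle Ky-Kx,y-z\rangle=D(z,y)-D(z,x)+D(y,x)-\mathcal C(y,z,x).\tag{2.3}$$

*Proof.* (a) On a plane containing the triangle, the tangential component of $K$ is a nonexpansive field $(K_1,K_2)$. Green's formula holds for Lipschitz fields, by mollification. So, up to sign, $\mathcal C$ is the integral of $\partial_1K_2-\partial_2K_1$ over the triangle. The integrand is bounded by $2$, and the area is at most $\frac12\|y-x\|\|z-x\|$. Hence $\omega(K)\le1$.

A gradient has zero circulation. Conversely, let $\mathcal C\equiv0$ and put $\Psi=\mathcal I(0,\cdot)$. Then
$$\Psi(y)-\Psi(x)=\mathcal I(x,y)=\langle Kx,y-x\rangle+O(\|y-x\|^2),$$
so $K=\nabla\Psi$. For linear $K$, direct integration gives $\mathcal C(x,y,z)=\frac12\langle(K-K^*)(y-x),z-x\rangle$.

(b) Both statements follow from (2.2) and $\mathcal I(x,y)=-\mathcal I(y,x)$. □

Let $\Pi$ be a two-dimensional subspace of $H$. A linear map $A:\Pi\to\Pi$ is a *planar derivative* of $K$ at $\bar u$ if it is the derivative at $0$ of the field $x\mapsto P_\Pi K(\bar u+x)$ on $\Pi$. In that case $\|A\|\le1$. By Rademacher's theorem, planar derivatives exist almost everywhere on every affine plane.

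**Lemma 2.4.** *Let $\dim H\ge2$ and let $K$ be nonexpansive.*

*(a) If $K$ is not a gradient, it has a nonsymmetric planar derivative.*

*(b) If $K$ is a gradient and $\lambda<\ell(K)$, it has a symmetric planar derivative with an eigenvalue greater than $\lambda$.*

*(c) If $K-K0$ is not a multiple of $I$, then $K$ has a planar derivative that is not a multiple of the identity.*

*Proof.* (a) Otherwise Green's formula gives $\mathcal C\equiv0$.

(b) Take a plane through two points $x,y$ with $\langle Kx-Ky,x-y\rangle>\lambda\|x-y\|^2$. The tangential field is a Lipschitz gradient, so its derivative is symmetric almost everywhere. Suppose its eigenvalues were at most $\lambda$ almost everywhere. Mollification and integration along the segment from $y$ to $x$ would then contradict the choice of $x,y$.

(c) Suppose all planar derivatives are scalar. On each plane, $\partial_2K_1=\partial_1K_2=0$ and $\partial_1K_1=\partial_2K_2$ almost everywhere. So $K_i$ depends only on $x_i$, and the two derivatives equal a single constant. Thus $P_\Pi(Kx-K0)=c_\Pi x$ on every two-dimensional subspace $\Pi$. Varying $\Pi\ni x$ shows that $Kx-K0$ is a multiple of $x$. The multiple does not depend on $x$, since any two vectors lie in a common $\Pi$. □

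## 3. Main results

We work under the following conditions. The first six are those of [17], without the requirements on the inertial terms.

$(C_1)$ $M$ is nonempty, closed and convex, and $\Omega\neq\emptyset$.

$(C_2)$ $G$ is pseudo-monotone and $L$-Lipschitz on $H$, and sequentially weakly continuous on $M$.

$(C_3)$ $S$ is quasi-nonexpansive and $I-S$ is demiclosed at zero.

$(C_4)$ $K,J:H\to H$ are nonexpansive, and $f:H\to H$ is a contraction with constant $k\in[0,1)$.

$(C_5)$ $\alpha_m\in(0,1)$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$. The numbers $\beta_m,\gamma_m$ lie in a compact subinterval of $(0,1)$, and $\alpha_m+\beta_m+\gamma_m=1$.

$(C_6)$ $p_m,q_m\ge0$, $h_m\ge1$, $\sum p_m<\infty$, $q_m\to0$ and $h_m\to1$.

$(C_7)$ The sequences $\psi_m,\sigma_m,\tau_m,\epsilon_m,\xi_m$ are nonnegative, and
$$\sum|\psi_{m+1}-\psi_m|<\infty,\qquad \phi:=\lim\psi_m<1,\qquad \epsilon_m/\alpha_m\to0,\qquad\xi_m\to0.$$

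We denote by $u^\star$ the unique fixed point of the contraction $P_\Omega\circ f$.

**Algorithm 3.1.**

**Initialization:** Take $\eta_1>0$, $\rho\in(0,2)$, $\mu\in(0,1)$ and $u_0,u_1\in H$. For $m\ge1$, perform the following steps.

**Step 1:** With $d_m=\|u_m-u_{m-1}\|$, choose real numbers $\phi_m,\theta_m$ such that
$$|\phi_m-\psi_m|\,d_m\le\sigma_md_m+\epsilon_m,\qquad|\theta_m|\,d_m\le\tau_md_m+\xi_m.\tag{3.1}$$

**Step 2:** Define $s_m,r_m$ by (1.1), and put $w_m=P_M(s_m-\eta_mGs_m)$.

**Step 3:** Put $z_m=P_{T_m}(s_m-\rho\eta_m\delta_mGw_m)$, where
$$T_m=\{u\in H:\langle s_m-\eta_mGs_m-w_m,u-w_m\rangle\le0\},$$
$$v_m=s_m-w_m-\eta_m(Gs_m-Gw_m),\qquad\delta_m=\frac{\langle s_m-w_m,v_m\rangle}{\|v_m\|^2},$$
with $\delta_m=0$ if $v_m=0$.

**Step 4:** Put
$$u_{m+1}=\alpha_mf(r_m)+\beta_mz_m+\gamma_mSz_m,$$
$$\eta_{m+1}=\min\left\{\frac{(q_m+h_m\mu)\|s_m-w_m\|}{\|Gs_m-Gw_m\|},\ \eta_m+p_m\right\}.$$
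The quotient is read as $+\infty$ if $Gs_m=Gw_m$.

**Remark 3.1.**

(i) Steps 2–4 are those of [17, Algorithm 3.1]. We omit its stopping test, which does not certify membership in $F(S)$.

(ii) The choice $\phi_m=\psi_m$, $|\theta_m|\le\tau_m$ always satisfies (3.1) and can be fixed before the run.

(iii) The rule of [17] satisfies (3.1) with $\psi_m=\sigma_m=\tau_m=0$. Algorithms 3.2 and 3.3 of [17] correspond to $\theta_m=0$ and to $(J,\theta_m)=(K,\phi_m)$, respectively.

Put $\gamma=\limsup\gamma_m$ and
$$\kappa=\left(\frac{1+\sqrt{1-\rho(2-\rho)(1-\mu^2)}}{2-\rho}+\frac{\gamma}{1-\gamma}\right)^{-1},\qquad\kappa_*=\left(\frac2{2-\rho}+\frac\gamma{1-\gamma}\right)^{-1}.\tag{3.2}$$
The square root lies in $[\,|1-\rho|,1)$, so $0<\kappa_*<\kappa<1$.

Let $\lambda_m=\gamma_m/(1-\alpha_m)$ and $y_m=(1-\lambda_m)z_m+\lambda_mSz_m$, so that
$$u_{m+1}=y_m+\alpha_m(f(r_m)-y_m).$$
Finally, let
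$$Q_m=\|s_m-w_m\|^2-\|z_m-w_m\|^2+\lambda_m(1-\lambda_m)\|z_m-Sz_m\|^2.$$
Conditions $(C_1)$–$(C_6)$ are assumed in the next three lemmas. The first is standard for step sizes of this kind [11, 17].

**Lemma 3.1.** *The sequence $\{\eta_m\}$ has a positive limit, and $\eta_m\|Gs_m-Gw_m\|\le\mu_m\|s_m-w_m\|$ for some numbers $\mu_m\to\mu$.*

*Proof.* By induction, $\eta_m\ge\min\{\eta_1,\mu/L\}$. The sequence $\eta_m-\sum_{j<m}p_j$ is nonincreasing and bounded below, so $\eta_m$ converges. Take $\mu_m=(q_m+h_m\mu)\eta_m/\eta_{m+1}$. □

**Lemma 3.2.** *There are $c>0$ and numbers $\kappa_m$ with $\liminf\kappa_m\ge\kappa$ such that, for all large $m$,*
$$\|y_m-u^\star\|^2\le\|s_m-u^\star\|^2-Q_m,\qquad Q_m\ge\kappa_m\|y_m-s_m\|^2,\tag{3.3}$$
$$Q_m\ge c\left(\|s_m-w_m\|^2+\|s_m-z_m\|^2+\|z_m-Sz_m\|^2\right).\tag{3.4}$$

*Proof.* Take $m$ with $\mu_m<1$ and drop the index from the iterates. Put
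$$\mathbf a=s-w,\qquad\mathbf d=s-z,\qquad\mathbf g=\delta v,\qquad\mathbf n=s-\eta Gs-w,$$
and let $\nu_m=\sqrt{1-\rho(2-\rho)(1-\mu_m^2)}$. We first show that
$$Q':=\|\mathbf a\|^2-\|\mathbf a-\mathbf d\|^2=2\langle\mathbf a,\mathbf d\rangle-\|\mathbf d\|^2$$
satisfies
$$\|z-u^\star\|^2\le\|s-u^\star\|^2-Q',\qquad Q'\ge(1-\nu_m^2)\|\mathbf a\|^2,\qquad Q'\ge\frac{2-\rho}{1+\nu_m}\|\mathbf d\|^2.\tag{3.5}$$
If $\mathbf a=0$, then $z=s$ and (3.5) is trivial. So let $\mathbf a\neq0$.

Since $\|\mathbf a-v\|\le\mu_m\|\mathbf a\|$, we have $\delta>0$. The vector $\mathbf g$ is the projection of $\mathbf a$ onto $\mathbb Rv$. Hence $\langle\mathbf a,\mathbf g\rangle=\|\mathbf g\|^2\ge(1-\mu_m^2)\|\mathbf a\|^2$. Therefore $\nu:=\|\mathbf a-\rho\mathbf g\|/\|\mathbf a\|$ satisfies
$$\nu^2=1-\rho(2-\rho)\|\mathbf g\|^2/\|\mathbf a\|^2\le\nu_m^2.$$

By the formula for the projection onto a half-space, $\mathbf d=\rho\eta\delta Gw+t\mathbf n$, where $t\ge0$ and $t\langle\mathbf n,z-w\rangle=0$. Both $\langle Gw,w-u^\star\rangle$ and $\langle\mathbf n,w-u^\star\rangle$ are nonnegative. So $\langle\mathbf d,s-u^\star\rangle\ge\langle\mathbf d,\mathbf a\rangle$, which gives the first inequality in (3.5).

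Since $v=\mathbf n+\eta Gw$ and $z\in T_m$,
$$\langle\mathbf d-\rho\mathbf g,\mathbf a-\mathbf d\rangle=(t-\rho\delta)\langle\mathbf n,z-w\rangle\ge0.$$
Thus $\mathbf d$ lies in the ball with diameter $[\rho\mathbf g,\mathbf a]$. In particular $\|\mathbf a-\mathbf d\|\le\nu\|\mathbf a\|$, which gives the second inequality.

For the third, put $R=2(1+\nu)/(3+\nu-\rho)$ and note that $R\ge\nu$. Expanding the square gives
$$\frac{\|(1-R)\mathbf a+\rho\mathbf g\|^2}{\|\mathbf a\|^2}=(R-1)^2+\frac{(1-\nu^2)(2+\rho-2R)}{2-\rho}=(R-\nu)^2.$$
Also $\|2\mathbf d-\mathbf a-\rho\mathbf g\|\le\nu\|\mathbf a\|$, so the triangle inequality yields $\|2\mathbf d-R\mathbf a\|\le R\|\mathbf a\|$. Equivalently, $\|\mathbf d\|^2\le R\langle\mathbf a,\mathbf d\rangle$. Hence
$$Q'\ge\Big(\frac2R-1\Big)\|\mathbf d\|^2=\frac{2-\rho}{1+\nu}\|\mathbf d\|^2,$$
and (3.5) is proved.

Since $S$ is quasi-nonexpansive, $\|y-u^\star\|^2\le\|z-u^\star\|^2-Q''$, where
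$$Q''=\lambda_m(1-\lambda_m)\|z-Sz\|^2=\frac{1-\lambda_m}{\lambda_m}\|y-z\|^2.$$
As $Q_m=Q'+Q''$, we obtain (3.4) and the first part of (3.3). The Cauchy–Schwarz inequality gives the second part, with
$$\kappa_m^{-1}=\frac{1+\nu_m}{2-\rho}+\frac{\lambda_m}{1-\lambda_m}.\qquad\square$$

The argument for the next lemma is that of Vuong [25]; see also [17, Lemma 3.2].

**Lemma 3.3.** *If $s_m\rightharpoonup q$ and $Q_m\to0$ along a subsequence, then $q\in\Omega$.*

*Proof.* All limits are taken along the subsequence. By (3.4), $w_m\rightharpoonup q$, $z_m\rightharpoonup q$ and $z_m-Sz_m\to0$. So $q\in M\cap F(S)$. If $Gq=0$, we are done. Otherwise $(C_2)$ gives $\liminf\|Gw_m\|\ge\|Gq\|>0$.

Fix $u\in M$. We have $\eta_m\langle Gs_m,u-w_m\rangle\ge\langle s_m-w_m,u-w_m\rangle$ and $s_m-w_m\to0$. Therefore
$$\varepsilon_m:=\max\{0,\langle Gw_m,w_m-u\rangle\}\to0.$$
The points $\tilde u_m=u+\varepsilon_mGw_m/\|Gw_m\|^2$ tend to $u$ and satisfy $\langle Gw_m,\tilde u_m-w_m\rangle\ge0$. Pseudo-monotonicity gives $\langle G\tilde u_m,\tilde u_m-w_m\rangle\ge0$. In the limit $\langle Gu,u-q\rangle\ge0$, and (2.1) applies. □

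The following lemma is the key estimate for nonlinear inertia. Its constant depends only on the one-sided Lipschitz constant. Combining inequalities for a smooth convex function at several pairs of points is a technique familiar from [9, 23].

**Lemma 3.4.** *Let $K$ be nonexpansive, $\phi\in[0,1]$ and $b\in[0,\frac12]$. Suppose that $\phi K$ is a gradient and $\phi\,\ell(K)\le b$. Put*
$$e(x,y)=\phi(Ky-Kx),\qquad\Theta(x,y)=2\phi D(y,x)+\|e(x,y)\|^2,$$
$$V(x,y)=\frac b{1-b^2}\|y-x+e(x,y)\|^2.$$
*Then, for all $x,y,z\in H$ and with $\mathbf h=z-y-e(x,y)$,*
$$\Theta(x,y)+V(y,z)\le V(x,y)+\Upsilon(b)\|\mathbf h\|^2,\tag{3.6}$$
$$\|y-z\|^2-2\phi D(z,x)+V(x,y)\ge(1-\Upsilon(b))\|\mathbf h\|^2.\tag{3.7}$$

*Proof.* The mapping $F=bI-\phi K$ is a gradient, with Bregman difference
$$D_F(x,y)=\tfrac b2\|x-y\|^2-\phi D(x,y).$$
By (2.2), $0\le D_F(x,y)\le\frac{1+b}2\|x-y\|^2$. The three-point identity reads
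$$D_F(z,x)=D_F(z,y)+D_F(y,x)+\langle Fy-Fx,z-y\rangle.\tag{3.8}$$
Applying it with $z=y-(Fy-Fx)/(1+b)$ gives the classical inequality [16, Theorem 2.1.5]
$$\mathcal R(y,x):=2D_F(y,x)-\frac{\|Fy-Fx\|^2}{1+b}\ge0.$$

Now let $x,y,z$ be arbitrary. Put $\mathbf q=(Fy-Fx)/(1+b)$ and $\mathbf p=y-x-\mathbf q$. Define $\mathbf q',\mathbf p'$ in the same way from the pair $(y,z)$. Then
$$e(x,y)=b\mathbf p-\mathbf q,\qquad\mathbf h=\mathbf p'-b\mathbf p+\mathbf q+\mathbf q',\qquad V(x,y)=\frac{b(1+b)}{1-b}\|\mathbf p\|^2.$$
Consequently
$$\begin{aligned}\Theta(x,y)&=b\|\mathbf p+\mathbf q\|^2-(1+b)\|\mathbf q\|^2-\mathcal R(y,x)+\|b\mathbf p-\mathbf q\|^2\\&=(1-b)V(x,y)-\mathcal R(y,x).\end{aligned}\tag{3.9}$$
From (3.8) we also get
$$\mathcal R(z,x)=\mathcal R(z,y)+\mathcal R(y,x)+2(1+b)\langle\mathbf q,\mathbf p'\rangle,$$
$$\mathcal R(y,z)=-\mathcal R(z,y)+2(1+b)\langle\mathbf q',\mathbf p'\rangle.$$
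Both quantities are nonnegative. Adding them gives $2\langle\mathbf q+\mathbf q',\mathbf p'\rangle\ge-\mathcal R(y,x)/(1+b)$. Hence
$$(2-b)\|\mathbf p'\|^2-b\|\mathbf p\|^2-\frac{\mathcal R(y,x)}{1+b}\le2\langle\mathbf h,\mathbf p'\rangle\le(1-b)\|\mathbf p'\|^2+\frac{\|\mathbf h\|^2}{1-b}.$$
Multiplying by $b(1+b)/(1-b)$, we find
$$V(y,z)\le bV(x,y)+\frac b{1-b}\mathcal R(y,x)+\Upsilon(b)\|\mathbf h\|^2.$$
Adding (3.9) and using $b\le\frac12$ proves (3.6).

By (2.3), the left side of (3.7) equals
$$\|\mathbf h\|^2-2\phi D(z,y)-\Theta(x,y)+V(x,y).$$
By (3.6), this is at least $(1-\Upsilon(b))\|\mathbf h\|^2+V(y,z)-2\phi D(z,y)$. Finally, (3.9) gives $2\phi D(z,y)\le\Theta(y,z)\le V(y,z)$. □

We can now prove the convergence theorem.

**Theorem 3.1.** *Assume $(C_1)$–$(C_7)$. Put*
$$b=\phi\max\{\ell(K),0\},\qquad\chi_m=\omega(K)\psi_m+\sigma_m+k\alpha_m\tau_m,\qquad\Lambda=\limsup_{m\to\infty}\frac{\chi_m^2}{2(1-k)\alpha_m}.$$
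*If*
$$\frac{b(1+b)}{(1-b)^2}+\frac{\Lambda}{(1-\phi)^2}<\kappa,\tag{3.10}$$
*then every sequence generated by Algorithm 3.1 converges strongly to $u^\star=P_\Omega f(u^\star)$.*

*Proof.* Since $\Lambda<\infty$, we have $\chi_m=O(\sqrt{\alpha_m})$. Thus $\sigma_m\to0$ and $\omega(K)\phi=0$, so $\phi K$ is a gradient. Also $\Upsilon(b)<1$, so $b<1/3$ and Lemma 3.4 applies. Write
$$x_m=\|u_m-u^\star\|,\qquad D_m=D(u^\star,u_m),\qquad l_m=\langle f(u^\star)-u^\star,u_m-u^\star\rangle.$$
Let $e_m,\Theta_m,V_m$ be the values of $e,\Theta,V$ at $(u_{m-1},u_m)$, and put
$$\mathbf h_m=u_{m+1}-u_m-e_m,\qquad W_m=\alpha_m(1+x_m^2)+d_m^2+Q_m.$$
All estimates below are for large $m$. The symbol $o(W_m)$ denotes a quantity bounded in absolute value by $W_m$ times a null sequence. Boundedness of $\{u_m\}$ is not assumed. The proof has four parts.

**Claim 1.** We have $\kappa\|\mathbf h_m\|^2\le Q_m+o(W_m)$ and
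$$\begin{aligned}x_{m+1}^2\le{}&x_m^2+2\psi_m(D_m-D_{m-1})+\Theta_m-Q_m\\&-2(1-k)\alpha_mx_m^2+2\chi_mx_md_m+2\alpha_ml_m+o(W_m).\end{aligned}\tag{3.11}$$

By (3.1),
$$\|s_m-u_m-e_m\|\le(|\psi_m-\phi|+\sigma_m)d_m+\epsilon_m=o(\sqrt{W_m}).\tag{3.12}$$
Together with (3.3), this shows that $\|s_m-u_m\|$ and $\|y_m-u_m\|$ are $O(\sqrt{W_m})$. Moreover,
$$\|f(r_m)-f(u^\star)\|\le k(x_m+\tau_md_m+\xi_m)\tag{3.13}$$
and $k\alpha_m\tau_m=O(\sqrt{\alpha_m})$. Hence
$$\|u_{m+1}-y_m\|=\alpha_m\|f(r_m)-y_m\|=O(\sqrt{\alpha_mW_m}).\tag{3.14}$$
It follows that $\|\mathbf h_m-(y_m-s_m)\|=o(\sqrt{W_m})$, and (3.3) gives the first assertion.

Next, use (3.14), the bound on $\|y_m-u_m\|$, and $\alpha_mx_m\le\sqrt{\alpha_mW_m}$. They give
$$x_{m+1}^2=\|y_m-u^\star\|^2+2\alpha_m\langle f(r_m)-u_m,u_m-u^\star\rangle+o(W_m).$$
By (3.13), the inner product is at most $-(1-k)x_m^2+k(\tau_md_m+\xi_m)x_m+l_m$. Note that $\alpha_m\xi_mx_m$ and $\epsilon_mx_m$ are $o(W_m)$.

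Finally, (3.1), (3.12) and Lemma 2.3(b) give
$$\begin{aligned}\|s_m-u^\star\|^2&\le x_m^2+2\psi_m\langle Ku_m-Ku_{m-1},u_m-u^\star\rangle+2\sigma_mx_md_m+\|e_m\|^2+o(W_m)\\&\le x_m^2+2\psi_m(D_m-D_{m-1})+\Theta_m+2(\omega(K)\psi_m+\sigma_m)x_md_m+o(W_m).\end{aligned}$$
Here we used $(\psi_m-\phi)D(u_m,u_{m-1})=o(W_m)$. Combining these estimates with (3.3) proves (3.11).

By (3.10), we can fix $c>0$ such that
$$c(1-\phi)>\Lambda,\qquad\Upsilon(b)+\frac c{1-\phi}<\kappa.\tag{3.15}$$
Define
$$E_m=x_m^2-2\psi_mD_{m-1}+V_m+c\,d_m^2.$$

**Claim 2.** There are $c_1,c_2>0$ with $c_1(x_m^2+d_m^2)\le E_m\le c_2(x_m^2+d_m^2)$.

The upper bound follows from $2|D_{m-1}|\le(x_m+d_m)^2$ and $V_m=O(d_m^2)$. For the lower bound, apply (3.7) to $(u_{m-1},u_m,u^\star)$:
$$E_m\ge(1-\Upsilon(b))\|u_m+e_m-u^\star\|^2+c\,d_m^2-|\psi_m-\phi|(x_m+d_m)^2.$$
Since $x_m\le\|u_m+e_m-u^\star\|+d_m$ and $\psi_m\to\phi$, the claim follows.

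**Claim 3.** Let $\pi_m=|\psi_{m+1}-\psi_m|/c_1$. There is $\zeta>0$ such that
$$E_{m+1}\le(1+\pi_m)E_m-2\zeta(\alpha_mx_m^2+d_m^2+Q_m)+2\alpha_ml_m+o(\alpha_m).\tag{3.16}$$

We have $d_{m+1}\le\phi d_m+\|\mathbf h_m\|$. By convexity and by (3.6),
$$d_{m+1}^2\le\phi d_m^2+\frac{\|\mathbf h_m\|^2}{1-\phi},\qquad\Theta_m+V_{m+1}\le V_m+\Upsilon(b)\|\mathbf h_m\|^2.$$
By Claim 2, $2(\psi_m-\psi_{m+1})D_m\le\pi_mE_m$. Claim 1 therefore yields
$$\begin{aligned}E_{m+1}\le{}&(1+\pi_m)E_m-\left(1-\frac{\Upsilon(b)+c/(1-\phi)}\kappa\right)Q_m+2\alpha_ml_m+o(W_m)\\&-\left[c(1-\phi)d_m^2-2\chi_mx_md_m+2(1-k)\alpha_mx_m^2\right].\end{aligned}$$
By (3.15), the factor in parentheses before $Q_m$ is positive. The square bracket is a quadratic form in $(d_m,\sqrt{\alpha_m}\,x_m)$. It is uniformly positive definite for large $m$, because
$$\limsup\chi_m^2/\alpha_m<2(1-k)\,c(1-\phi).$$
Absorbing the term $o(W_m)$ gives (3.16).

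**Claim 4.** We have $E_m\to0$.

Put
$$B_m=2l_m-\zeta\left(x_m^2+\frac{d_m^2+Q_m}{\alpha_m}\right).$$
We first show that $\limsup B_m\le0$. Suppose instead that $B_m\ge\varepsilon>0$ along a subsequence. Since $l_m\le\|f(u^\star)-u^\star\|x_m$, both $x_m$ and $(d_m^2+Q_m)/\alpha_m$ are bounded along it. So $W_m\to0$ there, and hence $Q_m\to0$ and $s_m-u_m\to0$.

Along a further subsequence $u_m\rightharpoonup q$, and $q\in\Omega$ by Lemma 3.3. Then $l_m\to\langle f(u^\star)-u^\star,q-u^\star\rangle\le0$. This contradicts $2l_m\ge\varepsilon$.

By (3.16) and Claim 2, there are now numbers $0\le\varepsilon_m\to0$ with
$$E_{m+1}\le\Big(1+\pi_m-\frac\zeta{c_2}\alpha_m\Big)E_m+\alpha_m\varepsilon_m.$$
Apply Lemma 2.1 to $E_m/\prod_{j<m}(1+\pi_j)$, with $\nu_m=\zeta\alpha_m/(c_2(1+\pi_m))$. The products are bounded because $\sum\pi_m<\infty$. So $E_m\to0$, and Claim 2 gives $u_m\to u^\star$. □

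**Remark 3.2.**

(i) If $\psi_m=\sigma_m=\tau_m=0$, the left side of (3.10) vanishes. This recovers [17, Theorems 3.1–3.3], with $\xi_m\to0$ in place of $\xi_m/\alpha_m\to0$.

(ii) For arbitrary nonexpansive $K$ and $J$, one may take any $|\phi_m|\le\sigma\sqrt{\alpha_m}$ and $|\theta_m|\le\tau/\sqrt{\alpha_m}$, provided $(\sigma+k\tau)^2<2(1-k)\kappa$.

(iii) If $M=H$, then $\mathbf d=\rho\mathbf g$ in Lemma 3.2, so $Q'=\frac{2-\rho}\rho\|\mathbf d\|^2$. Provided $b<1/3$, the same proof then works with $\kappa$ replaced by
$$\kappa_H=\Big(\frac\rho{2-\rho}+\frac\gamma{1-\gamma}\Big)^{-1}.$$

We turn to constant inertia. Fix $\rho\in(0,2)$ and $\gamma\in(0,1)$. Call a pair $(K,\phi)$ *admissible* if Steps 2–4 with $\phi_m\equiv\phi$ give $u_m\to u^\star$ for every choice of the remaining data. This means all $M,G,S,J,f$ and parameters satisfying $(C_1)$–$(C_6)$ with $\limsup\gamma_m=\gamma$, all $\mu\in(0,1)$ and $\eta_1>0$, all bounded $\{\theta_m\}$, and all starting points. Let
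$$\phi^*=\frac{2\kappa_*}{1+2\kappa_*+\sqrt{1+8\kappa_*}}.$$
This is the unique solution of $\Upsilon(\phi^*)=\kappa_*$ in $(0,1)$.

**Theorem 3.2.** *Let $\dim H\ge2$, let $K$ be nonexpansive and let $\phi\in(0,1)$. Then $(K,\phi)$ is admissible if and only if*
$$K\text{ is a gradient}\qquad\text{and}\qquad\phi\,\ell(K)\le\phi^*.$$

*Proof.* Suppose both conditions hold. Take $\psi_m=\phi$, $\tau_m=\sup_j|\theta_j|$ and $\sigma_m=\epsilon_m=\xi_m=0$. Then $\Lambda=0$, and $\Upsilon(b)\le\kappa_*<\kappa$ for every $\mu\in(0,1)$. So Theorem 3.1 applies.

Necessity is proved in the next section. Example 4.1(a) covers every $K$ that is not a gradient. Example 4.2 covers every gradient with $\phi\,\ell(K)>\phi^*$. □

## 4. Examples of divergence

In this section $\dim H\ge2$, and $\rho\in(0,2)$ and $\gamma\in(0,1)$ are arbitrary. We take
$$\eta_1=h_m=1,\qquad p_m=q_m=0,\qquad\beta_m=(1-\gamma)(1-\alpha_m),\qquad\gamma_m=\gamma(1-\alpha_m).$$
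The step size stays equal to $1$ as long as $\|Gs_m-Gw_m\|\le\mu\|s_m-w_m\|$.

For $t>0$, the substitution $u=\bar u+tx$ carries the method for $K$ into the method for
$$x\mapsto\big(K(\bar u+tx)-K\bar u\big)/t.\tag{4.1}$$
Here $G$ becomes $x\mapsto G(\bar u+tx)/t$, and the other data are transported accordingly. We may therefore assume that a planar derivative from Lemma 2.4 is taken at $0$.

We write $R$ for one of the two rotations of its plane $\Pi$ through a right angle, extended by zero on $\Pi^\perp$. Rotational motion is known to be unfavourable for inertia; see [19]. Part (b) below uses the classical fact that switching between two neutrally stable systems can cause instability [10].

**Example 4.1.** *Let $K$ be nonexpansive and $\phi,\mu\in(0,1)$. In each case below there is a problem with $M$ a plane, $G$ affine and monotone, $S=I$ and $f$ constant, on which the iterates fail to converge weakly to the unique solution. This happens for every $\{\alpha_m\}$ with sufficiently small supremum.*

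*(a) $K$ is not a gradient, and $\phi_m\equiv\phi$.*

*(b) $K-K0$ is not a multiple of $I$, and $\{\phi_m\}$ is a suitable sequence with values in $\{0,\phi\}$.*

*Proof.* Let $A$ be a planar derivative given by Lemma 2.4(a) or (c), respectively. For small $\varepsilon\in(0,\rho\mu)$, take
$$M=\Pi,\qquad G=-(\varepsilon/\rho)R,\qquad f=0,\qquad\alpha_m\le\varepsilon^2,\qquad u_0=u_1\in\Pi\setminus\{0\}.$$
Then $\Omega=\{0\}$ and $\eta_m\equiv1$. The constants in $O(\cdot)$ below depend only on $\phi$ and $\rho$.

Put $\tilde s_m=P_\Pi s_m$. Then $w_m=\tilde s_m-G\tilde s_m$, and the normal vector of $T_m$ is $s_m-\tilde s_m$. Hence $z_m=\tilde s_m-\rho\delta_mGw_m\in\Pi$. Since $G$ is skew, $\delta_m=1+O(\varepsilon^2)$ unless $s_m=0$. So all iterates lie in $\Pi$, and
$$u_{m+1}=\tilde s_m+\varepsilon R\tilde s_m+O(\varepsilon^2\|\tilde s_m\|).\tag{4.2}$$

Let $C=2/(1-\phi)$. For any $\phi_m\in[0,\phi]$, we claim that
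$$u_m\ne0,\qquad d_m\le C\varepsilon\|u_m\|\qquad\forall m\ge1.\tag{4.3}$$
Indeed, (4.2) and (4.3) at $m$ give $d_{m+1}\le(\phi C+1+O(\varepsilon))\varepsilon\|u_m\|$, and hence $\|u_{m+1}\|=(1+O(\varepsilon))\|u_m\|$. Since $\phi C+1=C-1$, the claim follows by induction.

Weak and strong convergence agree in $\Pi$. Suppose that $u_m\to0$. Differentiability at $0$, (4.2) and (4.3) then give, for large $m$,
$$u_{m+1}-u_m=\phi_mA(u_m-u_{m-1})+\varepsilon Ru_m+O(\varepsilon^2\|u_m\|).$$
On a block of indices where $\phi_m$ has a constant value $\varphi$, put $B=I-\varphi A$ and $\hat u_m=B^{-1}(u_m-\varphi Au_{m-1})$. Then
$$\hat u_m=u_m+O(\varepsilon\|u_m\|),\qquad\hat u_{m+1}=(I+\varepsilon B^{-1}R)\hat u_m+O(\varepsilon^2\|\hat u_m\|).\tag{4.4}$$

*Suppose first that $A$ is not symmetric,* and take $\phi_m\equiv\phi$. Then $B^{-1}$ is not symmetric, so $B^{-1}R$ has nonzero trace on $\Pi$. Choose the orientation of $R$ to make this trace positive. The determinant is also positive, so both eigenvalues have positive real part.

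By Lyapunov's theorem, there are an inner product $[\cdot,\cdot]$ on $\Pi$ and $c>0$ with $[B^{-1}Rx,x]\ge c[x,x]$. For small $\varepsilon$, (4.4) shows that $[\hat u_m,\hat u_m]$ is eventually positive and increasing. This contradicts $u_m\to0$. It proves (a), and also (b) for such $A$.

*Suppose next that $A$ is symmetric and not scalar.* Let $B=I-\phi A$ and $N=\sqrt{\det B}\,B^{-1}$. The eigenvalues of $N$ are $\nu$ and $1/\nu$, with $0<\nu\ne1$. Also $(B^{-1}R)^2=-I/\det B$ on $\Pi$. By (4.4), up to relative errors $O(\varepsilon)$:

- a block of $\lceil\pi\sqrt{\det B}/(2\varepsilon)\rceil$ steps with factor $\phi$ sends $u$ to $NRu$;
- a block of $\lceil\pi/(2\varepsilon)\rceil$ steps with factor $0$ sends $u$ to $Ru$.

For $u\in\Pi$ we have $\|NRu\|^2+\|NR^2u\|^2=(\nu^2+\nu^{-2})\|u\|^2$. Define $\{\phi_m\}$ in rounds. If the current iterate $u$ satisfies $\|NRu\|\ge\|NR^2u\|$, run a block of the first kind. Otherwise run a block of the second kind and then one of the first.

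If $u_m\to0$, every late round multiplies the norm by at least $\sqrt{(\nu^2+\nu^{-2})/2}-O(\varepsilon)>1$. This is a contradiction. □

Part (b) shows that, for such $K$, no constant upper bound on the factors can replace the variation condition in $(C_7)$.

**Example 4.2.** *Let $K$ be a nonexpansive gradient, and let $\phi\in(0,1)$ satisfy $\phi\,\ell(K)>\phi^*$. Then there are a ball $M$, a strongly monotone $G$ and a Lipschitz $S$ satisfying $(C_1)$–$(C_3)$, a constant $f$, a number $\mu\in(0,1)$ and starting points with the following property. If $\phi_m\equiv\phi$ and $\sup\alpha_m$ is small enough, the iterates approach a nonconstant periodic sequence.*

*Proof.* We construct a closed polygon, and then choose $G$ and $S$ so that the iterates follow it.

**Step 1: the polygon.** By Lemma 2.4(b), $\phi K$ has a symmetric planar derivative $A$ with an eigenvalue in $(\phi^*,1)$. Put $B=I-A$, which is positive definite, and define
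$$q(x)=\langle Ax,x\rangle+\|Ax\|^2-\kappa_*\|Bx\|^2\qquad(x\in\Pi).$$
This form is positive at the corresponding eigenvector.

Let $\Gamma$ be a smooth regular parametrization of the ellipse $\langle Bx,x\rangle=1$, traversed once in time $1$. Then $\bar q:=\int_0^1q(\Gamma')\,dt$ is the arclength integral of the speed times the value of $q$ at the unit tangent. Choose the speed much larger on an arc where this value is positive than elsewhere. Then $\bar q>0$.

Since $\langle B\Gamma',\Gamma\rangle=0$, we can orient $R$ so that $B\Gamma'$ is everywhere a positive multiple of $R\Gamma$. Choose a smooth $1$-periodic function $h$ with
$$2\big(h+\langle A\Gamma,\Gamma'\rangle\big)'=q(\Gamma')-\bar q.$$
Let $1/\varepsilon$ be a large integer. Put $U=(1+\varepsilon h)\Gamma$ and, with $j$ taken modulo $1/\varepsilon$,
$$U_j=U(j\varepsilon),\qquad g_j=\varepsilon B\Gamma'(j\varepsilon),\qquad\bar s_j=U_j+\phi(KU_j-KU_{j-1}),\qquad X_j=P_\Pi\bar s_j.$$
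After the rescaling (4.1), with $t$ small in terms of $\varepsilon$, we have
$$X_j=U_j+A(U_j-U_{j-1})+O(\varepsilon^3),\qquad\bar s_j-X_j=O(\varepsilon).$$
In particular $U_{j+1}-X_j=g_j+O(\varepsilon^2)$. All such estimates are uniform in $j$ and $\varepsilon$.

The function $\mathcal E(t)=\|U(t)\|^2-\langle AU(t-\varepsilon),U(t-\varepsilon)\rangle$ satisfies
$$\mathcal E=1+2\varepsilon\big(h+\langle A\Gamma,\Gamma'\rangle\big)+O(\varepsilon^2)$$
in the $C^1$ norm. With $\Delta=U_j-U_{j-1}$, the symmetry of $A$ gives
$$\|X_j\|^2-\|U_{j+1}\|^2=\mathcal E(j\varepsilon)-\mathcal E(j\varepsilon+\varepsilon)+\langle A\Delta,\Delta\rangle+\|A\Delta\|^2+O(\varepsilon^3).$$
By the choice of $h$, it follows that
$$\|X_j\|^2-\|U_{j+1}\|^2=\kappa_*\|g_j\|^2+\bar q\,\varepsilon^2+O(\varepsilon^3).\tag{4.5}$$

**Step 2: the variational inequality.** Let $\vartheta=2\kappa_*/(2-\rho)$, so that $1-\vartheta=\kappa_*\gamma/(1-\gamma)$. Let $Z_j$ be the orthogonal projection of $\bar s_j$ onto the line $\mathbb R(X_j+\vartheta g_j)$. Since $\langle g_j,X_j\rangle=O(\varepsilon^2)$,
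$$Z_j=X_j+\vartheta g_j+O(\varepsilon^2),\qquad\|Z_j\|^2=\|X_j\|^2-\|X_j-Z_j\|^2.$$
Write $\bar s_j-Z_j=t_j\mathbf n_j$ with $t_j>0$ and $\|\mathbf n_j\|=1$. Then $t_j\ge\|X_j-Z_j\|$, and both numbers are of exact order $\varepsilon$. By the orientation of $R$, the numbers $\langle R\mathbf n_j,Z_j\rangle$ are bounded below by a positive constant. Put
$$c_j=\frac{t_j}{2\langle R\mathbf n_j,Z_j\rangle}=O(\varepsilon),\qquad\mathbf v_j=\mathbf n_j-c_jR\mathbf n_j.$$
Then $\langle\bar s_j,\mathbf v_j\rangle=t_j/2$.

Let $M$ be the closed ball of small radius $r$ about $0$, and let $O_j$ be a small ball about $\bar s_j$. Prescribe
$$Gx=x-\tfrac12Rx\quad(x\in M),\qquad Gx=x-\frac r{2c_j}\mathbf n_j\quad(x\in O_j).\tag{4.6}$$
For $s\in O_j$ and step size $1$, Steps 2–3 of the algorithm produce
$$w=r\mathbf n_j,\qquad T=\{u:\langle\mathbf n_j,u\rangle\le r\},\qquad v=\frac r{2c_j}\mathbf v_j,\qquad r\delta=\frac{2c_j\langle s-w,\mathbf v_j\rangle}{\|\mathbf v_j\|^2},$$
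and $z=P_T\big(s-\rho r\delta(\mathbf n_j-\frac12R\mathbf n_j)\big)$.

Let $(s,r)\to(\bar s_j,0)$. Then $r\delta\to c_jt_j(1+O(\varepsilon^2))$. The $\mathbf n_j$-component of the point being projected tends to $t_j(1-O(\varepsilon))>0$. Hence $z$ tends to a point
$$\bar z_j=Z_j+\tfrac\rho2c_jt_jR\mathbf n_j+O(\varepsilon^4).$$
Consequently
$$\|\bar z_j\|^2=\|Z_j\|^2+\tfrac\rho2t_j^2+O(\varepsilon^4)\ge\|X_j\|^2-\tfrac{2-\rho}2\vartheta^2\|g_j\|^2-O(\varepsilon^3).$$
Also $U_{j+1}-\bar z_j=(1-\vartheta)g_j+O(\varepsilon^2)$, and
$$\tfrac{2-\rho}2\vartheta^2+\tfrac{1-\gamma}\gamma(1-\vartheta)^2=\kappa_*.$$
So, for small $\varepsilon$, (4.5) gives
$$\|\bar z_j\|^2-\|U_{j+1}\|^2-\frac{1-\gamma}\gamma\|U_{j+1}-\bar z_j\|^2\ge\bar q\,\varepsilon^2-O(\varepsilon^3)>0.\tag{4.7}$$

Each of the families $X_j$ and $\bar z_j$ has the form $\Gamma(j\varepsilon)+\varepsilon\Gamma_1(j\varepsilon)+O(\varepsilon^2)$, with $\Gamma_1$ smooth and periodic. Since $\Gamma$ is a bi-Lipschitz embedding of the circle, the points $\bar s_j$ are distinct and nonzero for small $\varepsilon$, and so are the points $\bar z_j$. Fix such an $\varepsilon$.

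**Step 3: the mapping $S$ and the run.** Put $S_jz=z+(U_{j+1}-z)/\gamma$. The left side of (4.7) equals $\gamma(\|\bar z_j\|^2-\|S_j\bar z_j\|^2)$. So there is $\varkappa<1$ such that $\|S_jz\|\le\varkappa\|z\|$ on small disjoint balls about the points $\bar z_j$.

Take Lipschitz cutoffs $\varphi_j:H\to[0,1]$ supported in these balls and equal to $1$ near their centres. Define $S=\sum_j\varphi_jS_j$. Then $\|Sz\|\le\varkappa\|z\|$ on $H$. This implies $(C_3)$, with $F(S)=\{0\}$.

Choose the balls $O_j$, with disjoint closures not containing $0$, and an upper bound for $r$, so that $s\in O_j$ implies
$$\varphi_j(z)=1,\qquad\langle s-w,\mathbf v_j\rangle\ge t_j/4.$$
The values of $G-I$ prescribed in (4.6) tend to $0$ uniformly as $r\to0$. So, for small $r$, the mapping $G-I$ is $\frac12$-Lipschitz on $M\cup\bigcup_jO_j$. Extend it by Lemma 2.2. The resulting $G$ is Lipschitz and strongly monotone on $H$, and it is linear on $M$. Hence $(C_1)$ and $(C_2)$ hold, with $\Omega=\{0\}$.

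On $O_j$, the product $\langle s-w,v\rangle$ is at least a positive multiple of $r$, whereas $\|v\|^2=O(r^2)$. After fixing $r$ small, we can therefore choose $\mu<1$ with
$$\|Gs-Gw\|=\|s-w-v\|\le\mu\|s-w\|\qquad\text{on every }O_j.$$

Take $f=0$, $u_0=U_0$ and $u_1=U_1$. If $\sup\alpha_m$ is small enough, induction gives $s_m\in O_m$, $\eta_m=1$ and $u_{m+1}=(1-\alpha_m)U_{m+1}$ for all $m\ge1$. □

The last example shows that the bound $\Lambda<\kappa_H$, given by Remark 3.2(iii) for $\phi=0$, cannot be enlarged.

**Example 4.3.** *Let $H=M=\mathbb C$, viewed as a real space. Let $\mu\in(0,1)$, $\omega\in[0,1]$, $k\in[0,1)$ and $\sigma,\tau\ge0$. Take*
$$K=i\omega I,\quad J=iI,\quad f=kI,\quad\alpha_m=\frac1{m+m_1},\quad\phi_m=\sigma\sqrt{\alpha_m},\quad\theta_m=\frac\tau{\sqrt{\alpha_m}}.$$
*Suppose that $\chi=\omega\sigma+k\tau$ satisfies $\chi^2>2(1-k)\kappa_H$. Then there are $G$ and $S$ satisfying $(C_1)$–$(C_3)$ such that, for every large $m_1$, some run has $|u_m|\to\infty$.*

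*Proof.* The polynomial $P(Y)=\chi Y-\frac12\kappa_HY^2-(1-k)$ is positive at $Y^*=\chi/\kappa_H$. Choose $\varepsilon\in(0,Y^*)$ with $P\ge2\varepsilon$ on $[Y^*-\varepsilon,Y^*]$. Define
$$t(u)=t_0\min\{1,|u|^{-1/\varepsilon}\},\qquad Gu=\frac{i\kappa_Ht(u)}{2-\rho}\,u,\qquad Su=\exp\Big(-\frac{i\kappa_Ht(u)}{1-\gamma}\Big)u.$$
The mapping $G$ is a positive function times a skew linear map, so it is pseudo-monotone. For small $t_0>0$ it is $\mu$-Lipschitz, and $F(S)=\{0\}$. Also $S$ is continuous and $|Su|=|u|$. Thus $(C_1)$–$(C_3)$ hold and $\eta_m\equiv1$. With $a=\kappa_Ht(s_m)/(2-\rho)$, Steps 2–3 give
$$z_m=\Big(1-\frac{i\rho a}{1+ia}\Big)s_m.\tag{4.8}$$

Put $Y_m=t(u_m)/\sqrt{\alpha_m}$ and $L_m=\log(u_m/u_{m-1})$. For large $m_1$, choose $u_0,u_1$ with $Y_1=Y^*$ and $L_1=-it(u_1)$. We prove by induction that
$$Y_m\le Y^*,\qquad|L_m+it(u_m)|\le\alpha_m^{3/4}.\tag{4.9}$$

Assume (4.9) at $m$, and write $\alpha=\alpha_m$ and $t=t(u_m)$. The constants below do not depend on $m$ or $m_1$. Both $|s_m/u_m|$ and $|z_m/u_m|$ equal $1+O(\alpha)$. So $t(s_m)$ and $t(z_m)$ equal $t+O(\alpha^{3/2})$. Taylor expansion of (1.1), (4.8) and the formula for $S$ gives
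$$\log\frac{s_m}{u_m}=i\omega\sigma\sqrt\alpha\,L_m+O(\alpha^{3/2}),\qquad\log\frac{y_m}{s_m}=-it-\frac{\kappa_H}2t^2+O(\alpha^{3/2}),$$
$$\frac{\alpha f(r_m)}{u_m}=k\alpha+ik\tau\sqrt\alpha\,L_m+O(\alpha^{3/2}).$$
Therefore
$$L_{m+1}=-it+\alpha P(Y_m)+O(\alpha^{5/4}).$$
In particular $t(u_{m+1})=t\,(1+O(\alpha))$, which gives the second part of (4.9) at $m+1$.

For large $m_1$, both $|u_m|$ and $|u_{m+1}|$ exceed $1$. Hence
$$Y_{m+1}=Y_m\sqrt{1+\alpha}\,\exp(-\operatorname{Re}L_{m+1}/\varepsilon).$$
If $Y_m\le Y^*-\varepsilon$, then $Y_{m+1}=Y_m(1+O(\alpha))\le Y^*$. Otherwise $\operatorname{Re}L_{m+1}\ge\varepsilon\alpha$, and so $Y_{m+1}\le Y_m$. This proves (4.9). It follows that $t(u_m)\to0$, that is, $|u_m|\to\infty$. □

## 5. Applications to optimal control and restoration problems

Take $S=I$ and $f=0$, so that $u^\star$ is the solution of least norm. We describe some inertial mappings that Theorem 3.2 permits.

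**Optimal control.** Let $H=L_2([0,T],\mathbb R^n)$, and let $M$ be the set of controls with values in a bounded box. For linear dynamics with continuous coefficients, the terminal state is $\mathcal Au+x_0$, where $\mathcal A$ is bounded, linear and of finite rank. Let the terminal cost $\Phi$ be convex with Lipschitz gradient. Then $Gu=\mathcal A^*\nabla\Phi(\mathcal Au+x_0)$ satisfies $(C_2)$, and $VI(M,G)$ is the nonempty set of optimal controls.

Let $K$ apply a $1$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ pointwise to each component. Examples are clipping, soft thresholding and the sine function. This $K$ is the gradient of
$$u\mapsto\sum_i\int_0^T\!\!\int_0^{u_i(t)}\varphi(s)\,ds\,dt.$$
So every constant $\phi\in(0,\phi^*]$ gives strong convergence to the optimal control of least norm. If $\varphi$ is nonincreasing, every $\phi\in(0,1)$ does.

**Restoration.** Let $M=[0,1]^N$ and $Gu=\mathcal B^T(\mathcal Bu-v)$, where $\mathcal B$ is a blurring matrix and $v$ is the observed image. A linear filter $K$ with $\|K\|\le1$ is a gradient exactly when its matrix is symmetric, and then $\ell(K)$ is its largest eigenvalue. For such a filter, every $\phi\in(0,1)$ with $\phi\,\ell(K)\le\phi^*$ gives convergence to the constrained least-squares solution of least norm.

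The coordinatewise sine used in [17, Example 4.1] is also a gradient. The values $\rho=10^{-4}$ and $\gamma=\frac12$ used there give $\kappa_*>0.49>\Upsilon(0.23)$. So, under $(C_1)$–$(C_6)$, the constant factor $0.23$ needs no safeguard.

## 6. Conclusions

We have replaced the safeguard in the theorem of Ofem et al. by the single inequality (3.10). In dimension at least two, a constant factor $\phi\in(0,1)$ is admissible exactly when the nonexpansive inertial mapping is a gradient and $\phi\,\ell(K)\le\phi^*$. For other nonexpansive mappings, convergence still holds with factors of order $\sqrt{\alpha_m}$, under a bound involving the curl.

Two questions remain open. Example 4.2 uses $\mu$ close to $1$, so we have not determined the best bound on $\phi\,\ell(K)$ for one fixed $\mu$. Also, the best constant for vanishing inertia has been found only when $M=H$.
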